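\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\wl}{\widetilde{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\sect}[1]{\par\bigskip\medskip\noindent{\bf\large #1}\par\nobreak\medskip}
\begin{document}

\begin{center}
{\bf\Large Perturbation bounds for a normal matrix\\[2pt] with spectrum in a prescribed set}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\sect{Abstract}

Let $A\in\C^{n\times n}$ be a normal matrix with spectrum in a closed set $K\subsetneq\C$, and let $\wA=A+E$ be arbitrary. The $\ell^2$ matching distance between the two spectra is at most $\sqrt n\,\|E\|_F$ by a theorem of Sun, and at most $\sqrt2\,\|E\|_F$ for $K=\mathbb R$ by a theorem of Kahan. We show that the passage between these bounds is governed by one exponent $\alpha(K)\in[0,\infty]$, defined by harmonic measure. If $K$ has empty interior, the best constant is $n^{\max\{0,\,1/2-1/\alpha(K)\}+o(1)}$, and it is bounded if and only if $\alpha(K)<2$. For $1<p<\infty$, a dimension-free matching bound in the Schatten $p$-norm holds if and only if $K$ has empty interior and $p>\alpha(K)$. The corresponding bound for the distances of the eigenvalues to $K$, which extends to bounded operators, holds if and only if $p>\alpha(K)$. For a piecewise $C^1$ simple arc with smallest angle $\theta\in(0,\pi]$ we find $\alpha(K)=\pi/\theta$. Thus Kahan's theorem extends to such an arc, with some constant, exactly when $\theta>\pi/2$.

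\sect{1. Introduction}

For a matrix or compact operator $X$ with singular values $s_j(X)$, we write $\|X\|_{S_p}=(\sum_j s_j(X)^p)^{1/p}$ for the Schatten $p$-norm, $\|X\|_F=\|X\|_{S_2}$ for the Frobenius norm, and $\|X\|_2$ for the spectral norm. The strictly lower and strictly upper triangular parts of a square matrix are $\mathcal L(X)$ and $\mathcal U(X)$. The open disc with centre $z$ and radius $r$ is $D(z,r)$, and $m$ is area measure. Throughout, $K$ is a nonempty closed proper subset of $\C$, and $d_K(z)=\dist(z,K)$.

Let $A\in\C^{n\times n}$ and $\wA=A+E$ have eigenvalues $\{\lambda_i\}_{i=1}^n$ and $\{\wl_i\}_{i=1}^n$. We measure the distance between the spectra by
\[
\D_p:=\min_{\pi}\Big(\sum_{i=1}^n|\wl_{\pi(i)}-\lambda_i|^p\Big)^{1/p},
\]
where $\pi$ runs over the permutations of $\{1,\dots,n\}$.

Hoffman and Wielandt [1] proved that $\D_2\le\|E\|_F$ when both matrices are normal. When only $A$ is normal, Sun [2] obtained
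\[
\D_2\le\sqrt n\,\|E\|_F.\tag{1.1}
\]
Li and Sun [3] and Xu and Zhang [4] refined (1.1) by using further information about $\wA$ or $E$, such as a block structure, the trace of $E$, or the departure from normality. The factor $\sqrt n$ comes from the inequality
\[
\|\mathcal U(A)\|_F\le\sqrt{n-1}\,\|\mathcal L(A)\|_F\tag{1.2}
\]
for normal matrices. For Hermitian $A$ the two triangular parts have equal norms, and Kahan [5] showed that
\[
\D_2\le\sqrt2\,\|E\|_F.\tag{1.3}
\]
Accordingly, [4] develops one family of bounds for normal matrices and a second, dimension-free family for Hermitian matrices.

A Hermitian matrix is a normal matrix with spectrum in $\mathbb R$. This raises the question of which property of the real line removes the dimension, and of what lies between (1.1) and (1.3). We therefore study
\[
c_n(K):=\sup\big\{\D_2/\|E\|_F:\ A\in\C^{n\times n}\text{ normal with spectrum in }K,\ E\ne0\big\}.
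\]

A parallel question arises for operators, where one asks for an inequality
\[
\sum_{\wl}d_K(\wl)^p\le C\|E\|_{S_p}^p,\tag{1.4}
\]
the sum being over the eigenvalues of $A+E$ outside $K$, with algebraic multiplicity. Building on Gil' [6], Hansmann [7] proved (1.4) for $K\subset\mathbb R$ and $p>1$, and noted that it fails for general unitary $A$. His numerical range bound [8] gives (1.4) for convex $K$, and [7] also contains a weighted version for unitary operators with a spectral gap. Blaschke-type theorems for perturbation determinants [9, 10] apply to other classes of sets, but they give a power of the distance larger than $p$.

Both questions are answered by the following exponent. For $x\notin K$ and $0<\eps<1<L$, let $\omega_K(x;\eps,L)$ be the probability that planar Brownian motion started at $x$ reaches $\{d_K\ge L\,d_K(x)\}$ before $\{d_K\le\eps\, d_K(x)\}$. This is a harmonic measure. With $\inf\emptyset=\infty$, put
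\[
\alpha(K):=\inf\big\{q>0:\ \text{there are }\eps,L\text{ with }\omega_K(x;\eps,L)\ge L^{-q}\text{ for all }x\notin K\big\}.\tag{1.5}
\]
The exponent is unchanged by translating, rotating or dilating $K$. We use the conventions $1/0=\infty$ and $1/\infty=0$. Our main results (Theorems 3.3, 3.6, 4.1 and 4.5) are as follows.

\begin{itemize}
\item[(i)] If $K$ has empty interior, then
\[
\lim_{n\to\infty}\frac{\log c_n(K)}{\log n}=\max\Big\{0,\ \frac12-\frac1{\alpha(K)}\Big\},\tag{1.6}
\]
and $c_n(K)$ is bounded if and only if $\alpha(K)<2$. If $K$ has an interior point, then $c_n(K)=\sqrt n$.
\item[(ii)] Let $1<p<\infty$. There is a constant $C$ such that
\[
\D_p\le C\|E\|_{S_p}\tag{1.7}
\]
for all $n$, all normal $A$ with spectrum in $K$ and all $E$, if and only if $K$ has empty interior and $p>\alpha(K)$.
\item[(iii)] Let $1<p<\infty$. Inequality (1.4) holds, with one constant, for all bounded normal operators $A$ with spectrum in $K$ and all $E\in S_p$, if and only if $p>\alpha(K)$.
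\end{itemize}

The exponent can be computed. For a piecewise $C^1$ simple arc with smallest angle $\theta\in(0,\pi]$ it equals $\pi/\theta$ (Theorem 5.2). Hence $c_n(K)$ is bounded when $\theta>\pi/2$, is unbounded when $\theta=\pi/2$, and equals $n^{1/2-\theta/\pi+o(1)}$ when $\theta<\pi/2$. We also determine when the factor in (1.2) can be replaced by a constant (Corollary 4.2).

The proofs use subharmonic functions comparable to a power of $d_K$, and they borrow several classical ideas. Relating harmonic measure to barriers of this kind is modelled on Ancona's superharmonic strong barriers [11], and the threshold $\pi/\theta$ is familiar from exit times of sectors [12]. The splitting in Lemma 3.1 is Cwikel's [13]. Lemma 4.4 is a matrix counterpart of the area inequality of Alexander, Taylor and Ullman [14].

Section 2 contains the potential theory. Section 3 proves the dimension-free bounds, and Section 4 proves their converses and (1.6). Section 5 treats spectra on curves, and Section 6 concludes.

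\sect{2. Preliminaries}

In this section $d=d_K$. We use standard facts about subharmonic functions [15] and planar Brownian motion $Z_t$ [16]. In particular, $Z_t$ almost surely hits every disc. Also, $\psi(Z_0)\le\mathbb E\,\psi(Z_\tau)$ if $\psi$ is continuous and subharmonic, and $\tau<\infty$ is the exit time from an open set on which $\psi$ is bounded. The letters $c,C$ denote positive constants that may change from line to line.

\head{Definition 2.1.} Let $q>0$. A \emph{$q$-barrier} for $K$ with constant $M$ is a continuous subharmonic function $\psi$ on $\C$ such that $d^q\le\psi\le Md^q$.

\head{Lemma 2.2.} \emph{{\rm(a)} If $p>\alpha(K)$, then $K$ has a $p$-barrier.}

\emph{{\rm(b)} Let $x\notin K$, and let $\psi$ be continuous and subharmonic with $0\le\psi\le Md^q$ and $\psi(x)\ge d(x)^q$. If $M\eps^q\le1/2$, then $\omega_K(x;\eps,L)\ge L^{-q}/(2M)$ for all $L>1$. If such a function exists for every $x\notin K$, with the same $M$, then $\alpha(K)\le q$.}

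\head{Proof.} (a) Choose $q<p$ and $\eps,L$ as in (1.5). For $k\in\mathbb Z$ and $d(z)<L^{k+1}$, let $h_k(z)$ be the probability of reaching $\{d\ge L^{k+1}\}$ from $z$ before $\{d\le\eps L^k\}$. The latter set is a union of closed discs, so its boundary points are regular. Thus $h_k$ is continuous and subharmonic on $\{d<L^{k+1}\}$. We have $h_k\ge L^{-q}$ on $\{d=L^k\}$, and hence on $\{L^k\le d<L^{k+1}\}$ by the Markov property. Define
\[
\psi(z)=\max\big\{L^{(k+2)q}h_k(z):\ k\in\mathbb Z,\ d(z)<L^{k+1}\big\}.
\]
A term can be nonzero only if $\eps L^k<d(z)$. Therefore $d^q\le\psi\le(L^2/\eps)^qd^q$, and off $K$ the maximum is locally finite.

Suppose $d(z_0)=L^k$, and let $g$ be the maximum of the terms of index at least $k$. The term of index $k-1$ is at most $L^{(k+1)q}\le g(z_0)=\psi(z_0)$. So $g\le\psi\le\max\{g,g(z_0)\}$ near $z_0$. This gives continuity and the local sub-mean inequality at $z_0$. Both are clear at all other points, including those of $K$, where $\psi$ attains its minimum $0$. Hence $\psi$ is a $q$-barrier, and $\psi^{p/q}$ is a $p$-barrier.

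(b) Stopping at the exit from $\{\eps d(x)<d<Ld(x)\}$ gives $1\le ML^q\omega_K(x;\eps,L)+M\eps^q$. For the last assertion, take $L$ large. \qed

\medskip
A barrier of exponent greater than one cannot be close to harmonic.

\head{Lemma 2.3.} \emph{Let $p>1$, and let $\psi$ be a $p$-barrier with constant $M$. There are $\eta\in(0,1/8)$ and $c_0,c_1>0$, depending only on $p$ and $M$, with the following property. For $x\notin K$, put $r_x=(1-\eta)d(x)$ and $D_x=D(x,r_x)$, and let $h_x$ be harmonic in $D_x$ with boundary values $\psi$. Then}
\begin{align*}
h_x(z)-\psi(z)&\ge c_0\,d(x)^{p-2}\big(r_x^2-|z-x|^2\big)\qquad(z\in D_x),\tag{2.1a}\\
h_x(x)&\ge(1+c_1)\psi(x).\tag{2.1b}
\end{align*}

\head{Proof.} We may assume that $x=0$, $d(0)=1$ and $1\in K$. Choose $\eta$ so small that $M(4\eta)^p\le\eta/4$, and let $D'=\overline D(1-3\eta,\eta)$. Since $h_x\ge0$ and $h_x(0)\ge1$, Harnack's inequality gives $h_x\ge\eta/2$ on $D'$. On that disc $d\le4\eta$, so $\psi\le\eta/4$.

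The function $h_x-\psi$ is nonnegative and superharmonic in $D_x$. It is therefore at least $\eta u/4$, where $u$ equals $1$ on $D'$, vanishes on $\partial D_x$, and is harmonic in between. The function $u$ depends only on $\eta$, and Hopf's lemma gives $u(z)\ge c(r_x^2-|z|^2)$. This proves (2.1a). Taking $z=x$ and using $\psi(x)\le Md(x)^p$ gives (2.1b). \qed

\head{Lemma 2.4.} \emph{Let $p>1$. Then $K$ has a $p$-barrier if and only if $p>\alpha(K)$.}

\head{Proof.} One direction is Lemma 2.2(a). Conversely, let $\psi$ be a $p$-barrier. Fix $\eps\le\eta$ with $M\eps^p\le1/2$, start $Z_t$ at $x\notin K$, and rescale so that $d(x)=1$. Let $\tau_k$ be the exit time from $\{\eps<d<2^k\}$, so that $\tau_0=0$, and put
\[
a_k=\mathbb E\,\psi(Z_{\tau_k})-M\eps^p.
\]
If $y=Z_{\tau_k}$ satisfies $d(y)=2^k$, then $D_y\subset\{\eps<d<2^{k+1}\}$. By (2.1b), the conditional mean of $\psi(Z_{\tau_{k+1}})$ is then at least $(1+c_1)\psi(y)$. Otherwise $\tau_{k+1}=\tau_k$ and $\psi(y)\le M\eps^p$. Together these give $a_{k+1}\ge(1+c_1)a_k$. Since $a_0\ge1/2$,
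\[
\tfrac12(1+c_1)^k\le a_k\le M2^{kp}\,\omega_K(x;\eps,2^k).
\]
Taking $k$ large, independently of $x$, we obtain $\alpha(K)<p$. \qed

\medskip
Finiteness of the exponent is a condition of John type on the complement of $K$.

\head{Lemma 2.5.} \emph{We have $\alpha(K)<\infty$ if and only if there is $c\in(0,1)$ such that every $x\notin K$ is the initial point of a path $\gamma:[0,\infty)\to\C$, parametrized by arc length, with $d(\gamma(s))\ge cs$ for all $s$.}

\head{Proof.} Let $\alpha(K)<\infty$, and take a $p$-barrier with $p>1$. Put $x_0=x$. By (2.1b) we can choose $x_{k+1}\in\partial D_{x_k}$ with $\psi(x_{k+1})\ge(1+c_1)\psi(x_k)$. Then $d(x_j)^p\le M(1+c_1)^{j-k}d(x_k)^p$ for $j\le k$. So the polygon through these points has infinite length, and its length up to $x_{k+1}$ is at most $Cd(x_k)$. On the segment $[x_k,x_{k+1}]$ we have $d\ge\eta d(x_k)$. This polygon is the required path.

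Conversely, let $\gamma$ be such a path, with $d(x)=1$. Then $d(\gamma(s))\ge\max\{1-s,cs\}\ge c/2$ and $d(\gamma(3/c))\ge3$. Cover $\gamma([0,3/c])$ by a chain of $O(c^{-2})$ discs of radius $c/16$ centred on $\gamma$, with consecutive centres at most $c/16$ apart. Brownian motion passes from each disc to the next, staying within $c/4$ of the centre, with probability bounded below by an absolute constant. Hence $\omega_K(x;c/8,2)$ is bounded below uniformly in $x$. \qed

\head{Lemma 2.6.} \emph{Let $p>1$, and suppose that $K$ has a $p$-barrier with constant $M$. Then it has a $p$-barrier $\Psi$, with constant depending only on $p$ and $M$, such that $\Delta\Psi\ge d^{p-2}$ on $\C\setminus K$ in the sense of distributions.}

\head{Proof.} Let $w_x$ be the left side of (2.1a) minus the right side, extended by zero outside $D_x$. It is continuous, and $0\le w_x\le M(2d(x))^p$. The function $\psi+w_x$ has Laplacian $4c_0d(x)^{p-2}$ in $D_x$. It majorizes $\psi$ and agrees with $\psi$ off $D_x$, so it is subharmonic on $\C$. Consequently, as measures,
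\[
\Delta w_x\ge4c_0d(x)^{p-2}\mathbf 1_{D_x}\,m-\mathbf 1_{\overline D_x}\,\Delta\psi.\tag{2.2}
\]
If $z\in\overline D_x$, then $\eta d(x)\le d(z)\le2d(x)$ and $|x-z|\le d(z)/\eta$. Hence
\[
\int_{\C\setminus K}\mathbf 1_{\overline D_x}(z)\,d(x)^{-2}\,dm(x)\le4\pi/\eta^2.
\]
Also, $z\in D_x$ whenever $|x-z|<d(z)/3$. Define
\[
\Psi_0=\psi+\frac{\eta^2}{4\pi}\int_{\C\setminus K}w_x\,d(x)^{-2}\,dm(x).
\]
This function is continuous, and $d^p\le\Psi_0\le Cd^p$. When we integrate (2.2), the negative terms are absorbed by $\Delta\psi$, which leaves $\Delta\Psi_0\ge cd^{p-2}$ off $K$. The sub-mean inequality on $K$ is trivial. A constant multiple of $\Psi_0$ has the required properties. \qed

\head{Lemma 2.7.} \emph{Let $K$ have empty interior, and let $p>\max\{1,\alpha(K)\}$. Then every nonempty closed set $S\subset K$ has a $p$-barrier with a constant independent of $S$.}

\head{Proof.} Let $\Psi$ be the barrier for $K$ from Lemma 2.6, with constant $M$. Fix a smooth radial probability density $\chi$, supported in the unit disc and positive on $\overline D(0,1/2)$. Put $\chi_t=t^{-2}\chi(\cdot/t)$ and $\Psi_t=\Psi*\chi_t$.

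Every disc $D(z,t/8)$ contains a point outside $K$. Following the path of Lemma 2.5 from that point for length $t/8$, we find a disc of radius $ct$ inside $D(z,t/2)$ on which $d\ge ct$. On this disc $d$ is comparable to $d(z)+t$. Therefore, on all of $\C$,
\[
ct^p\le\Psi_t\le M(d+t)^p,\qquad\Delta\Psi_t\ge c(d+t)^{p-2}.\tag{2.3}
\]

For $N\ge1$ let $\xi_t=\mathbf 1_{\{d_S\le2Nt\}}*\chi_{Nt}$. Then $\xi_t=1$ where $d_S\le Nt$, $\xi_t=0$ where $d_S\ge3Nt$, and $|\Delta\xi_t|\le C(Nt)^{-2}$. On the support of $\xi_t$ we have $d\le d_S\le3Nt$, so (2.3) gives $\Delta\Psi_t\ge ct^{p-2}\min\{1,(4N)^{p-2}\}$ there. We can thus fix $N$, independently of $t$ and $S$, such that
\[
u_t=\max\{0,\ \Psi_t-M(2t)^p\xi_t\}
\]
is subharmonic. It vanishes where $d_S\le t$, and hence $u_t\le M(2d_S)^p$. Where $d_S\ge3Nt$ it equals $\Psi_t\ge ct^p$.

It follows that $\sup_{k\in\mathbb Z}u_{2^k}$ is comparable to $d_S^p$. Since $\Psi_t$ increases with $t$, this supremum is locally a finite maximum off $S$. It is therefore continuous and subharmonic on $\C$. \qed

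\sect{3. Dimension-free bounds for the spectrum of a normal matrix}

We embed $\wA$ in the family $A+\zeta E$, $\zeta\in\C$, and denote the eigenvalues of $A+\zeta E$ by $\mu_j(\zeta)$. Averages over circles in $\zeta$ can be estimated by determinants, and a barrier turns them into bounds at $\zeta=1$. In this section $1<p<\infty$, and no constant depends on $n$.

\bigskip
{\bf 3.1. Two lemmas on the family $A+\zeta E$.} We write $\log_+t=\max\{0,\log t\}$.

\head{Lemma 3.1.} \emph{Let $A\in\C^{n\times n}$ be normal. Let $\sigma$ be a positive measure with $\sigma(D(\lambda_i,r))\le r^p$ for all $i$ and $r>0$, and let $w_j(z)$ be the eigenvalues of $E(A-z)^{-1}$. Then}
\[
\int\sum_j\log_+|w_j(z)|\,d\sigma(z)\le\frac{2p}{p-1}\,64^{p-1}\|E\|_{S_p}^p.
\]

\head{Proof.} The spectrum of $A$ is $\sigma$-null. For $z$ outside it, put $H=|A-z|^{-1/2}$. We have $E=|E^*|^{1/2}U|E|^{1/2}$ and $(A-z)^{-1}=HVH$ with $U,V$ unitary. The product inequalities of Weyl and Horn [17, Section 3.3] give
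\[
\sum_j\log_+|w_j(z)|\le\sum_j\log_+s_j(H|E^*|^{1/2})+\sum_j\log_+s_j(H|E|^{1/2}).
\]

Let $P$ be $|E|^{1/2}$ or $|E^*|^{1/2}$. Let $H_k$ and $P_k$ be the spectral parts of $H$ and $P$ with eigenvalues in $(2^{k-1},2^k]$. Write $HP=T_0+T_1$, where $T_0=\sum_{k+l\le-2}H_kP_l$. For fixed $k+l$, the products $H_kP_l$ have orthogonal ranges and orthogonal initial spaces. Hence $\|T_0\|_2\le\sum_{j\le-2}2^j=1/2$. Since $\log_+(1/2+t)\le t^2$,
\[
\sum_j\log_+s_j(HP)\le\|T_1\|_F^2\le\sum_{i,j:\ |\lambda_i-z|<64s_j(E)}\frac{s_j(E)}{|\lambda_i-z|}\,|u_i^*v_j|^2,
\]
where $\{u_i\}$ and $\{v_j\}$ are orthonormal eigenbases of $A$ and $P$. The hypothesis on $\sigma$ implies
\[
\int_{D(\lambda_i,r)}\frac{d\sigma(z)}{|\lambda_i-z|}\le\frac p{p-1}\,r^{p-1}.
\]
Integrating, and using $\sum_i|u_i^*v_j|^2=1$, we obtain the result. \qed

\head{Lemma 3.2.} \emph{If $\psi$ is continuous and subharmonic on $\C$, then so is $G(\zeta)=\sum_j\psi(\mu_j(\zeta))$. If, in addition, $A$ is normal and $\psi$ is a $p$-barrier with constant $M$ for a set containing the spectrum of $A$, then}
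\[
G(\zeta)\le C|\zeta|^p\|E\|_{S_p}^p,\qquad(\Delta G)(D(0,2))\le C\|E\|_{S_p}^p,\tag{3.1}
\]
\emph{where $C$ depends only on $p$ and $M$.}

\head{Proof.} Continuity is clear. Let $\sigma=\Delta\psi/2\pi$. Restrict $\zeta$ to a large disc, and let $D$ be a disc containing all the corresponding eigenvalues. The Riesz decomposition of $\psi$ in $D$ gives
\[
G(\zeta)=\int_D\log|\det(A+\zeta E-z)|\,d\sigma(z)+\operatorname{Re}\tr g(A+\zeta E)
\]
with $g$ holomorphic in $D$. So $G$ is subharmonic.

Now let $\psi$ be a barrier. Then $G\ge0$ and $G(0)=0$. Jensen's formula for $\psi$ on $D(\lambda_i,er)$ gives $\sigma(D(\lambda_i,r))\le M(er)^p$. The mean of $\log|1+\zeta w|$ over $|\zeta|=r$ is $\log_+|rw|$. Hence Lemma 3.1, applied to $rE$, yields
\[
\frac1{2\pi}\int_0^{2\pi}G(re^{it})\,dt=\int_D\sum_j\log_+|rw_j(z)|\,d\sigma(z)\le Cr^p\|E\|_{S_p}^p.
\]
By the Poisson inequality, $G(\zeta)$ is at most three times this mean for $r=2|\zeta|$. By Jensen's formula, $(\Delta G)(D(0,2))$ is at most $2\pi$ times the mean for $r=2e$. \qed

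\bigskip
{\bf 3.2. The estimate for the distance to $K$.}

\head{Theorem 3.3.} \emph{Let $p>\max\{1,\alpha(K)\}$. Let $A$ be a bounded normal operator on a Hilbert space with spectrum in $K$, and let $E\in S_p$. Then the spectrum of $A+E$ outside $K$ consists of isolated eigenvalues of finite algebraic multiplicity, and {\rm(1.4)} holds with $C$ depending only on $K$ and $p$.}

\head{Proof.} For matrices, take a $p$-barrier and put $\zeta=1$ in (3.1).

In general, Lemma 2.5 shows that every component of $\C\setminus K$ is unbounded. The first assertion then follows from the analytic Fredholm theorem. Approximate $A$ in norm by normal operators $A_k$ with finite spectrum in $K$, and $E$ by finite truncations $E_k$ of its singular value decomposition. The images of the ranges of $E_k$ and $E_k^*$ under the spectral projections of $A_k$ span a finite-dimensional subspace. It reduces $A_k$ and $E_k$, and $E_k$ vanishes on its complement. So (1.4) holds for $A_k+E_k$. Any finite system of isolated eigenvalues of finite multiplicity is stable under norm convergence [18, Section IV.3], and (1.4) passes to the limit. \qed

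\bigskip
{\bf 3.3. The estimates for the matching distance.} Theorem 3.3 says nothing about motion along $K$. The next lemma controls the number of eigenvalues that cross the gaps of a finite set.

\head{Lemma 3.4.} \emph{Let $S$ be a finite set with a $p$-barrier of constant $M$, and let $s(z)$ denote a point of $S$ nearest to $z$. Let $A\in\C^{n\times n}$ be normal with spectrum in $S$. If $g:S\to\mathbb R$ satisfies $|g(s)-g(s')|\le|s-s'|^p$ on $S$, then}
\[
\sum_ig(s(\wl_i))-\sum_ig(\lambda_i)\le C\|E\|_{S_p}^p,
\]
\emph{where $C$ depends only on $p$ and $M$.}

\head{Proof.} Write $d=d_S$, and let $\{\varphi_Q\}$ be a Whitney partition of unity on $\C\setminus S$ [19, Chapter VI]. Choose $s_Q\in S$ nearest to the square $Q$. Put $f=\sum_Qg(s_Q)\varphi_Q$ off $S$, and $f=g$ on $S$. On the support of $\varphi_Q$ we have $|s_Q-s(z)|\le Cd(z)$ and $|\nabla^k\varphi_Q|\le Cd^{-k}$ for $k\le2$. Thus $f$ is smooth, is constant near each point of $S$, and satisfies
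\[
|f(z)-g(s(z))|\le Cd(z)^p,\qquad|\nabla f|\le Cd^{p-1},\qquad|\Delta f|\le C_1d^{p-2}\tag{3.2}
\]
off $S$. Let $\Psi$ be the barrier for $S$ from Lemma 2.6, and put
\[
F(\zeta)=\sum_jf(\mu_j(\zeta))-\sum_jf(\lambda_j),\qquad G(\zeta)=\sum_j\Psi(\mu_j(\zeta)).
\]
Since $f+C_1\Psi$ is subharmonic, so is $F+C_1G$.

Outside a finite set of values of $\zeta$, the $\mu_j$ can locally be chosen holomorphic [18, Section II.1]. There we put $J=\sum_jd(\mu_j)^{p-2}|\mu_j'|^2$, omitting terms with $\mu_j\in S$. Each $\Psi\circ\mu_j$ is subharmonic, and the chain rule gives $\Delta G\ge J\,m$. By (3.2), the Cauchy--Schwarz inequality and $d^p\le\Psi$, we also have $|\nabla F|\le C(GJ)^{1/2}$.

We integrate along rays from the origin, all but finitely many of which meet no nonzero exceptional point. Since $F(0)=0$, (3.1) gives
\[
\int_0^{2\pi}|F(2e^{it})|\,dt\le C\Big(\int_{|\zeta|<2}\frac{G(\zeta)}{|\zeta|^2}\,dm\Big)^{1/2}\Big(\int_{|\zeta|<2}J\,dm\Big)^{1/2}\le C\|E\|_{S_p}^p.
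\]
By the Poisson inequality, $F(1)+C_1G(1)$ is at most three times the mean of $|F|+C_1G$ over $|\zeta|=2$. Hence $F(1)\le C\|E\|_{S_p}^p$. Replacing each $f(\wl_i)$ by $g(s(\wl_i))$ changes the sum by at most $CG(1)$. \qed

\medskip
The second ingredient concerns only the two lists of eigenvalues.

\head{Lemma 3.5.} \emph{Suppose that $\D_p>0$. There are functions $\delta:\C\to(0,\infty)$ and $f:\C\to\mathbb R$ such that, with $C$ depending only on $p$,}
\begin{gather*}
\sum_i\delta(\lambda_i)^p+\sum_i\delta(\wl_i)^p\le C\,\D_p^p,\tag{3.3a}\\
|f(z)-f(w)|\le C|z-w|\big(\delta(z)+|z-w|\big)^{p-1},\tag{3.3b}\\
\sum_if(\wl_i)-\sum_if(\lambda_i)\ge\D_p^p.\tag{3.3c}
\end{gather*}

\head{Proof.} Relabel so that the identity permutation is optimal, and put $\delta_i=|\wl_i-\lambda_i|$. Duality for the assignment problem gives real numbers $a_i,b_j$ with
\[
b_j-a_i\le|\wl_j-\lambda_i|^p,\qquad b_i-a_i=\delta_i^p.
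\]
Define the $1$-Lipschitz function
\[
\delta(z)=n^{-1/p}\D_p+\min_i\big(\delta_i+|z-\lambda_i|\big).
\]
It satisfies (3.3a). Let $\rho(z,w)$ be the infimum of $\int_\gamma\delta^{p-1}\,ds$ over rectifiable paths $\gamma$ from $z$ to $w$. We claim that
\[
b_j-a_i\le C_2\,\rho(\lambda_i,\wl_j)\quad\text{for all }i,j.\tag{3.4}
\]

Let $\gamma$ join $\lambda_i$ to $\wl_j$. Put $z_0=\lambda_i$, and let $z_{k+1}$ be the point at arc length $\delta(z_k)/2$ after $z_k$. Stop at $z_N$, when the remaining length is less than $\delta(z_N)/2$. On the piece following $z_k$, the function $\delta$ lies between $\delta(z_k)/2$ and $3\delta(z_k)/2$.

If $N=0$, then $\int_\gamma\delta^{p-1}ds\ge|\wl_j-\lambda_i|^p\ge b_j-a_i$. If $N\ge1$, then $\sum_{k=0}^N\delta(z_k)^p\le C\int_\gamma\delta^{p-1}ds$. Let $i_k$ attain the minimum in the definition of $\delta(z_k)$. Both $\lambda_{i_k}$ and $\wl_{i_k}$ lie within $\delta(z_k)$ of $z_k$. Since $a_l\le b_l$ for all $l$,
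\[
b_j-a_i\le(b_{i_0}-a_i)+\sum_{k=0}^{N-1}(b_{i_{k+1}}-a_{i_k})+(b_j-a_{i_N})\le C\sum_{k=0}^N\delta(z_k)^p.
\]
This proves (3.4).

Now put $f(z)=\min_i(a_i+C_2\rho(\lambda_i,z))$. Then $f(\lambda_i)\le a_i$ and $f(\wl_j)\ge b_j$, which gives (3.3c). Estimating $\rho(z,w)$ along a segment gives (3.3b). \qed

\head{Theorem 3.6.} \emph{Let $K$ have empty interior, and let $p>\max\{1,\alpha(K)\}$. If $A\in\C^{n\times n}$ is normal with spectrum in $K$ and $\wA=A+E$ is arbitrary, then $\D_p\le C\|E\|_{S_p}$, where $C$ depends only on $K$ and $p$.}

\head{Proof.} We open gaps in the spectrum of $A$ by rounding it. Assume $\D_p>0$, take $\delta$ and $f$ from Lemma 3.5, and let $0<\eps<1$. The constants below do not depend on $\eps$. By (3.3b),
\[
|f(z)-f(w)|\le\begin{cases}C\eps\,\delta(z)^p,&|z-w|\le\eps\delta(z),\\ C\eps^{1-p}|z-w|^p,&|z-w|>\eps\delta(z).\end{cases}\tag{3.5}
\]

Go through $\lambda_1,\dots,\lambda_n$, and select $\lambda_i$ unless a previously selected point lies within distance $\eps\delta(\lambda_i)$ of it. Let $S\subset K$ be the selected set. For each $i$ there is $\lambda_i'\in S$ with $|\lambda_i'-\lambda_i|\le\eps\delta(\lambda_i)$. For distinct $s,s'\in S$, with $s$ selected later, $|s-s'|>\eps\delta(s)$. Hence
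\[
|f(s)-f(s')|\le C\eps^{1-p}|s-s'|^p\qquad(s,s'\in S).\tag{3.6}
\]

Let $A'$ be the normal matrix obtained by replacing $\lambda_i$ by $\lambda_i'$ in a unitary diagonalization of $A$, and put $E'=\wA-A'$. By (3.3a),
\[
\|E'\|_{S_p}^p\le C\|E\|_{S_p}^p+C\eps^p\D_p^p.
\]
By Lemma 2.7, $S$ has a $p$-barrier whose constant depends only on $K$ and $p$. We apply Lemmas 3.2 and 3.4 to $A'$ and $E'$. In view of (3.6), they give
\[
\sum_i|\wl_i-s(\wl_i)|^p\le C\|E'\|_{S_p}^p,\qquad\sum_if(s(\wl_i))-\sum_if(\lambda_i')\le C\eps^{1-p}\|E'\|_{S_p}^p.
\]
In (3.3c), replace $\lambda_i$ by $\lambda_i'$ and $\wl_i$ by $s(\wl_i)$, and estimate the errors by (3.5) and (3.3a). We obtain
\[
\D_p^p\le C\eps\,\D_p^p+C\eps^{1-p}\|E'\|_{S_p}^p\le C_3\eps\,\D_p^p+C_3\eps^{1-p}\|E\|_{S_p}^p
\]
with $C_3\ge1$. The choice $\eps=1/(2C_3)$ proves the theorem. \qed

\medskip
For $p=2$ the same barriers bound the departure from normality.

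\head{Theorem 3.7.} \emph{Let $K$ have empty interior and $\alpha(K)<2$. There is $C$, depending only on $K$, such that for every normal matrix $A$ with spectrum in $K$ and every $E$,}
\[
\|\wA\|_F^2-\sum_i|\wl_i|^2\le C^2\|E\|_F^2\qquad\text{and}\qquad\|\mathcal U(A)\|_F\le C\|\mathcal L(A)\|_F.
\]

\head{Proof.} Let $H(\zeta)=\|A+\zeta E\|_F^2-\sum_j|\mu_j(\zeta)|^2\ge0$. The sum is subharmonic and equals $\|A\|_F^2$ at $\zeta=0$. So the mean of $H$ over $|\zeta|=2$ is at most $4\|E\|_F^2$.

Lemmas 2.7 and 2.6 give a $2$-barrier $\Psi$ for the spectrum of $A$, with constant depending only on $K$, such that $\Delta\Psi\ge1$ off this finite set. Hence $4\Psi-|z|^2$ is subharmonic. With $G=\sum_j\Psi(\mu_j)$, the function $H+4G$ is therefore nonnegative and subharmonic. The Poisson inequality and (3.1) give the first bound. The second is the case $E=-\mathcal L(A)$. \qed

\sect{4. Lower bounds and the growth of the best constant}

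We first show that the hypotheses of Section 3 are necessary. We then find the power of $n$ that appears in the Frobenius norm when they fail.

\bigskip
{\bf 4.1. The estimates based on circulant matrices.} We use the following case of Poletsky's theorem [20]. If $\varphi:\C\to[0,\infty)$ is continuous, then
\[
x\longmapsto\inf\Big\{\frac1{2\pi}\int_0^{2\pi}\varphi(f(e^{it}))\,dt:\ f\text{ a polynomial},\ f(0)=x\Big\}\tag{4.1}
\]
is subharmonic.

\head{Theorem 4.1.} \emph{Let $1<p<\infty$. If {\rm(1.4)} holds with one constant for all normal matrices $A$ with spectrum in $K$ and all $E$, then $p>\alpha(K)$. If {\rm(1.7)} holds in the same sense, then $p>\alpha(K)$ and $K$ has empty interior.}

\head{Proof.} Let $J_n$ be the nilpotent Jordan block, and let $U_n$ be the cyclic shift obtained by putting $1$ in its corner. Let $f$ be a polynomial with $f(0)=x$. The matrix $f(U_n)-f(J_n)$ has rank at most $\deg f$, and its norm is bounded in $n$.

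Take $\wA=f(J_n)$, all of whose eigenvalues equal $x$. Obtain $A$ from the normal matrix $f(U_n)$ by moving each eigenvalue to a nearest point of $K$. Then
\[
\|E\|_{S_p}\le\Big(\sum_{j=1}^nd_K\big(f(e^{2\pi ij/n})\big)^p\Big)^{1/p}+O(1).
\]
Divide (1.4) by $n$ and let $n\to\infty$. It follows that the function $\psi$ given by (4.1) for $\varphi=d_K^p$ satisfies $d_K^p/C\le\psi\le d_K^p$. Adding constants to $f$ and using Minkowski's inequality shows that $\psi^{1/p}$ is $1$-Lipschitz. Thus $C\psi$ is a $p$-barrier, and $p>\alpha(K)$ by Lemma 2.4.

Inequality (1.7) implies (1.4) for matrices. Finally, if $\overline D(x,r)\subset K$, then $A=xI+rU_n$ and $\wA=xI+rJ_n$ satisfy $\D_p=n^{1/p}\|E\|_{S_p}$. \qed

\medskip
The last example and (1.1) show that $c_n(K)=\sqrt n$ when $K$ has an interior point.

\head{Corollary 4.2.} \emph{The following are equivalent:}
\begin{itemize}
\item[(a)] \emph{$\sup_nc_n(K)<\infty$;}
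\item[(b)] \emph{there is $C$ with $\|\mathcal U(A)\|_F\le C\|\mathcal L(A)\|_F$ for all normal matrices $A$ with spectrum in $K$;}
\item[(c)] \emph{$K$ has empty interior and $\alpha(K)<2$.}
\end{itemize}

\head{Proof.} Theorems 4.1 and 3.7 give (a)$\Rightarrow$(c)$\Rightarrow$(b). Assume (b), and work in a Schur basis of $\wA$. There $\mathcal L(A)=-\mathcal L(E)$, and the Hoffman--Wielandt theorem gives $\D_2^2\le\|E\|_F^2+\|\mathcal U(A)\|_F^2$, as in [4, (3.2)]. Hence $c_n(K)^2\le1+C^2$. \qed

\bigskip
{\bf 4.2. The estimates based on Fekete points.} The preceding proof gives no control of the dimension. To obtain (1.6), we construct a rational function of degree exactly $n$ and realize its level sets as spectra. The constants in the next lemma are absolute.

\head{Lemma 4.3.} \emph{Let $2<\alpha(K)\le\infty$, let $n$ be sufficiently large, and put $L=2n^{1/\alpha(K)}$. After a translation and a dilation of $K$, we have $d_K(0)=1$, and there is a polynomial $P$ of degree $n$ with $|P(0)|<1$ such that $r(z)=P(1/z)$ has the following properties. For every real $t$, the equation $r(z)=e^{it}$ has $n$ distinct solutions, and}
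\[
m\{|r|>1\}+\frac1{2\pi}\int_0^{2\pi}\sum_{r(z)=e^{it}}d_K(z)^2\,dt\le CL^2\log^6n.\tag{4.2}
\]

\head{Proof.} Write $d=d_K$ and $\eps=1/n$. Since $\log n/\log L<\alpha(K)$, definition (1.5) provides $x\notin K$ with $\omega_K(x;\eps,L)<1/n$. Normalize so that $x=0$ and $d(0)=1$. Note that $2\le L\le2\sqrt n$.

(a) \emph{An escape estimate.} Suppose that $d(y)<L$, and let $k\in K$ be nearest to $y$. Brownian motion from $y$ hits $\overline D(k,\eps)$ before leaving $D(k,2L)\subset D(y,3L)$ with probability at least $\log2/\log(2L/\eps)\ge c/\log n$. A path from $0$ that leaves $D(0,R)$ while staying in $\{\eps<d<L\}$ must survive $\lfloor R/(3L)\rfloor$ successive trials of this kind. Taking $R=CL\log^2n$ with $C$ large, we get
\[
\mathbb P_0\big(Z_t\text{ leaves }D(0,R)\text{ before hitting }\{d\le\eps\}\big)\le2/n.\tag{4.3}
\]

(b) \emph{A lower bound for a Fekete polynomial.} Let $X$ be the union of the discs $\overline D(k,\eps)$ with $k\in K$ and $|k|\le R+1$. It is compact and contained in $\{1/2\le|z|\le2R\}$. Let $Y=\{1/z:z\in X\}\subset\overline D(0,2)$, and let $w_1,\dots,w_n\in Y$ maximize $\prod_{i<j}|w_i-w_j|$. Let $P_0$ be the polynomial with these zeros, normalized by $\max_Y|P_0|=1$.

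By maximality, $|P_0(w)/(w-w_j)|\le|P_0'(w_j)|$ on $Y$, so $|P_0'(w_j)|\ge1/4$. The partial fraction expansion of $1/P_0$ now gives
\[
|P_0(w)|\ge\frac1{4n}\min_j|w-w_j|\qquad(w\in\C).
\]
Put $r_0(z)=P_0(1/z)$, and let $\Omega$ be the set of points of the Riemann sphere at distance at least $\eps$ from $X$. For $z\in\Omega$ we have $|1/z-w_j|\ge\eps/(6R^2)$. Hence, for large $n$,
\[
u:=\log|r_0|+5\log n>0\quad\text{on }\Omega.
\]
Moreover, $u$ is harmonic near every point of $\Omega\setminus\{0\}$, including $\infty$.

(c) \emph{An upper bound near infinity.} Let $g(\cdot,\cdot)$ be the Green function of the complement of $X$ in the sphere. We take it to be zero on $X$ and between different components. The maximum principle gives $\log|r_0|\le n\,g(\cdot,0)$. Since $X$ contains a disc $\overline D(k,\eps)$ with $|k|=1$, we have $g(z,\infty)\le\log(2R/\eps)$ for $|z|=R$. By the symmetry of $g$ and (4.3),
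\[
\log|r_0(\infty)|\le n\,g(0,\infty)\le2\log(2R/\eps).
\]
Harnack's inequality for $u$ in $\{|z|>3R\}\cup\{\infty\}$ then yields a number $T=n^C$ such that $|r_0|<T$ on $\{|z|\ge4R\}\cup\{\infty\}$.

(d) \emph{Choice of the level.} Let $W=\{T\le|r_0|\le eT\}\subset D(0,4R)$. If $|z|\le1/10$, then $|r_0(z)|\ge8^n/4^n>eT$. So $|z|>1/10$ on $W$, and $d(z)\le|z|+1\le11|z|$ there.

If $z\in W$ and $d(z)\ge4\eps$, then $u$ is positive and harmonic in $D(z,d(z)/11)$, and $u(z)\le C\log n$. The gradient estimate for positive harmonic functions gives
\[
d(z)\,|r_0'(z)/r_0(z)|=d(z)|\nabla u(z)|\le C\log n.
\]
By a change of variables,
\[
\int_T^{eT}\!\!\int_0^{2\pi}\sum_{r_0(z)=\tau e^{it}}d(z)^2\,dt\,\frac{d\tau}\tau\le32\pi n\eps^2+\int_{W\cap\{d\ge4\eps\}}d^2\,\Big|\frac{r_0'}{r_0}\Big|^2dm\le CR^2\log^2n.
\]
Choose $\tau\in[T,eT]$, not the modulus of a critical value of $P_0$, for which the inner integral is at most $CR^2\log^2n$. Then $P=P_0/\tau$ has the required properties, because $\{|r|>1\}\subset D(0,4R)$. \qed

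\medskip
We shall use the matrix spectral factorization theorem [21]. A positive definite matrix function on the unit circle with absolutely convergent Fourier series equals $\Phi^*\Phi$, where $\Phi$ and $\Phi^{-1}$ are continuous on the closed disc and holomorphic inside.

\head{Lemma 4.4.} \emph{Let $P$ have degree $n$ and $|P(0)|<1$, and put $r(z)=P(1/z)$. Suppose that $r(z)=1/s$ has $n$ distinct solutions $z_j(s)$ whenever $|s|=1$. Then there are a nilpotent $B\in\C^{n\times n}$ and a continuous family of normal matrices $N(s)$, $|s|=1$, with eigenvalues $z_j(s)$, such that}
\[
\frac1{2\pi}\int_0^{2\pi}\|N(e^{it})-B\|_F^2\,dt\le\frac1\pi\,m\{|r|>1\}.
\]

\head{Proof.} The monic polynomials
\[
q_s(z)=\frac{z^n\big(1-sP(1/z)\big)}{1-sP(0)}
\]
depend holomorphically on $s$ near the closed unit disc, and $q_0(z)=z^n$. Let $Q(s)$ be the matrix of multiplication by $z$ modulo $q_s$ in the basis $1,z,\dots,z^{n-1}$. For $|s|=1$, the Vandermonde matrix $V=(z_j(s)^{k-1})_{j,k}$ satisfies $VQV^{-1}=\Lambda:=\operatorname{diag}(z_j(s))$.

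The matrix $\Gamma=V^*V$ does not depend on the ordering of the roots. It is positive definite and real analytic on the circle, so it extends holomorphically to an annulus. Factor $\Gamma=\Phi^*\Phi$ on the circle. The formula $\Phi(s)=(\Phi(1/\bar s)^*)^{-1}\Gamma(s)$ continues $\Phi$ holomorphically across the circle. Define
\[
N(s)=\Phi(s)Q(s)\Phi(s)^{-1}=\sum_{k\ge0}N_ks^k,\qquad B=N_0.
\]
Then $B$ is nilpotent. On the circle, $U=\Phi V^{-1}$ is unitary and $N=U\Lambda U^*$ is normal. With a local smooth ordering of the roots,
\[
\tr(N^*dN)=\tr(\Lambda^*d\Lambda)+\tr\big(\Lambda^*[U^*dU,\Lambda]\big)=\sum_j\bar z_j\,dz_j.
\]
The map $1/r$ is a proper holomorphic map of the bounded set $\{|r|>1\}$ onto the unit disc. So the roots together traverse the boundary of this set once, in the positive direction. Green's formula gives
\[
\sum_{k\ge1}\|N_k\|_F^2\le\sum_{k\ge1}k\|N_k\|_F^2=\frac1{2\pi i}\oint\tr(N^*dN)=\frac1\pi\,m\{|r|>1\}.
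\]
By Parseval's identity, this is the assertion. \qed

\head{Theorem 4.5.} \emph{If $2<\alpha(K)\le\infty$, then for all sufficiently large $n$,}
\[
c_n(K)\ge c\,\frac{n^{1/2-1/\alpha(K)}}{\log^3n},\tag{4.4a}
\]
\emph{where $c>0$ is absolute. If $K$ has empty interior, then for every finite $q\ge2$ with $q>\alpha(K)$,}
\[
c_n(K)\le C(K,q)\,n^{1/2-1/q}.\tag{4.4b}
\]
\emph{Formula {\rm(1.6)} holds for every $K$ with empty interior.}

\head{Proof.} Normalize $K$ as in Lemma 4.3, which does not change $c_n(K)$. By Lemmas 4.3 and 4.4, there is $s$ on the unit circle with
\[
\|N(s)-B\|_F^2+\sum_jd_K(z_j(s))^2\le CL^2\log^6n.
\]
Obtain $A$ from $N(s)$ by moving each eigenvalue to a nearest point of $K$, and take $\wA=B$. Then $\|E\|_F\le CL\log^3n$. All eigenvalues of $\wA$ are $0$ and $d_K(0)=1$, so $\D_2\ge\sqrt n$. This proves (4.4a).

H\"older's inequality and Theorem 3.6 give
\[
\D_2\le n^{1/2-1/q}\,\D_q\le Cn^{1/2-1/q}\|E\|_{S_q}\le Cn^{1/2-1/q}\|E\|_F,
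\]
which is (4.4b). Together with $1\le c_n(K)\le\sqrt n$, these bounds imply (1.6). \qed

\sect{5. Perturbation bounds for spectra on curves}

We now evaluate the exponent for concrete sets. All sectors below are open and infinite.

\head{Lemma 5.1.} \emph{Let $0<\theta\le\pi$. Suppose that every $x\notin K$ lies in a sector $\Sigma$ of opening $\theta$, disjoint from $K$, with $\dist(x,\partial\Sigma)\ge\sin(\theta/2)\,d_K(x)$. Then for each $q>\pi/\theta$, the hypothesis of Lemma 2.2{\rm(b)} holds at every $x\notin K$, with $M$ depending only on $q$ and $\theta$. In particular, $\alpha(K)\le\pi/\theta$.}

\head{Proof.} Move $\Sigma$ to $\{0<\arg z<\theta\}$. Let $\psi_0(re^{it})=r^q\sin qt$ for $0\le t\le\pi/q$, and let $\psi_0=0$ elsewhere. This function is continuous and subharmonic. With $l=\theta-\pi/q$, so is
\[
\psi(z)=\int_0^l\psi_0(e^{-is}z)\,\big(s(l-s)\big)^{q-2}\,ds,
\]
the weight being integrable because $q>1$. The function $\psi$ vanishes outside $\Sigma$. Inside, it has the form $r^qh(t)$, where $h>0$, $h(t)=h(\theta-t)$, and $h(t)$ is comparable to $t^q$ near $0$. Thus $\psi$ is comparable to $\dist(\cdot,\C\setminus\Sigma)^q\le d_K^q$, and a constant multiple of $\psi$ is as required. \qed

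\medskip
By a \emph{star} we mean a finite union of rays from one point. A star in which any two rays make an angle at least $\theta$ satisfies the hypothesis of Lemma 5.1. Indeed, take the sector with the same vertex that is bisected by $x$. If it meets the star, rotate it until one side lies on the ray nearest to $x$.

\head{Theorem 5.2.} \emph{Let $K$ be a finite union of compact simple regular $C^1$ arcs that meet only at common endpoints. Let $\theta\in[0,\pi]$ be the smallest angle between the tangent rays of two arcs at a common endpoint, with $\theta=\pi$ if no two arcs meet. If $\C\setminus K$ is connected and $\theta>0$, then}
\[
\alpha(K)=\frac\pi\theta,\qquad c_n(K)=n^{\max\{0,\,1/2-\theta/\pi\}+o(1)},
\]
\emph{and $c_n(K)$ is bounded if and only if $\theta>\pi/2$. Otherwise $\alpha(K)=\infty$ and $c_n(K)=n^{1/2+o(1)}$.}

\head{Proof.} By Corollary 4.2 and Theorem 4.5, it suffices to compute $\alpha(K)$. Write $d=d_K$.

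(a) \emph{Loops and cusps.} A bounded component of $\C\setminus K$ violates the condition of Lemma 2.5. Next, suppose that two arcs have the same tangent ray at $v$. For small $r$, they cut off a part of $D(v,r)$ which has $v$ on its boundary and meets the circle in an arc of length $o(r)$. A path leaving this part from a point near $v$, without meeting $K$, passes after length at least $r/2$ through a point where $d=o(r)$. This also violates the condition. So $\alpha(K)=\infty$ in both cases, which we now exclude.

(b) \emph{The lower bound.} Let $\psi$ be a $q$-barrier. Let $v$ be an endpoint at which the angle $\theta$ occurs, or an interior point of an arc if $\theta=\pi$. The distance functions of $k(K-v)$ converge locally uniformly, as $k\to\infty$, to that of a star $K_0$ with a complementary sector of opening $\theta$. The upper semicontinuous regularization of $\limsup_kk^q\psi(v+z/k)$ is subharmonic and lies between $d_{K_0}^q$ and $Md_{K_0}^q$. If $q<\pi/\theta$, the Phragm\'en--Lindel\"of theorem forces it to vanish in that sector, a contradiction. Hence $\alpha(K)\ge\pi/\theta$ by Lemma 2.2(a).

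(c) \emph{Small scales.} Fix $q'>q>\pi/\theta$, take $M$ from Lemma 5.1, and choose $\eps$ with $M(2\eps)^q=1/2$. Let $x_k\notin K$ and $d(x_k)\to0$. The arcs are $C^1$ and meet at positive angles. So, along a subsequence, the distance functions of $(K-x_k)/d(x_k)$ converge locally uniformly to that of a star $K_0$ with angles at least $\theta$. This star is a line if the rescaled endpoints tend to infinity.

A Brownian path that reaches $\{d_{K_0}\ge2L\}$ before $\{d_{K_0}\le2\eps\}$ does so within a compact set. Hence Fatou's lemma and Lemma 2.2(b) give, along the subsequence,
\[
\liminf_k\omega_K(x_k;\eps,L)\ge\omega_{K_0}(0;2\eps,2L)\ge\frac{(2L)^{-q}}{2M}.
\]
Fix $L\ge2$ so large that the right side exceeds $L^{-q'}$. Then there is $t_0>0$ such that
\[
\omega_K(x;\eps,L)\ge L^{-q'}\qquad\text{whenever }0<d(x)\le t_0.\tag{5.1}
\]

(d) \emph{Large scales.} Let $g$ be the Green function of $\C\setminus K$ with pole at infinity, extended by zero on $K$. It is continuous, subharmonic, and positive off $K$, and $g=\log_+d+O(1)$. Put $g^*(t)=\max_{d\le t}g$, so that $g^*(t)\to0$ as $t\to0$. For a sufficiently small $\eps_1\le\eps$, we then have $g(x)-g^*(\eps_1d(x))\ge c$ whenever $d(x)\ge t_0$. Stopping Brownian motion gives, for these $x$ and all $L_1\ge2$,
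\[
\omega_K(x;\eps_1,L_1)\ge\frac{g(x)-g^*(\eps_1d(x))}{g^*(L_1d(x))-g^*(\eps_1d(x))}\ge\frac c{\log L_1}.\tag{5.2}
\]
For any $x\notin K$, apply (5.1) at most $k$ times, and then (5.2) once if necessary. The Markov property gives $\omega_K(x;\eps_1,L^k)\ge cL^{-kq'}/k$. Hence $\alpha(K)\le q'$, and we let $q'\downarrow\pi/\theta$. \qed

\head{Example 5.3.} Let $K=\{t+i\varphi(t):t\in\mathbb R\}$, where $\varphi$ is real-valued with Lipschitz constant $\ell$. For $x\notin K$, take the sector of opening $\pi-2\arctan\ell$ whose axis is vertical and whose vertex is the point of $K$ directly above or below $x$. Lemma 5.1 gives
\[
\alpha(K)\le\frac\pi{\pi-2\arctan\ell}.
\]
Thus (1.4) and (1.7) hold for every finite $p$ larger than this number, and $c_n(K)$ is bounded if $\ell<1$. For $\varphi(t)=\ell|t|$, the Phragm\'en--Lindel\"of theorem shows that equality holds. In particular, $c_n(K)$ is unbounded for $\varphi(t)=|t|$.

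\head{Remark 5.4.} For $\ell<1$ there is also an elementary Frobenius bound with an explicit constant. Write $A=X+iY$ with $X$ Hermitian and $Y=\varphi(X)$. The squared norm of the off-diagonal part of the $j$th column of $Y$ is the variance of $\varphi$ under the spectral measure of $X$ at the $j$th basis vector. Hence $\|\mathcal U(Y)\|_F\le\ell\|\mathcal U(X)\|_F$, and so $\|\mathcal U(A)\|_F\le\frac{1+\ell}{1-\ell}\|\mathcal L(A)\|_F$. The proof of Corollary 4.2 gives
\[
\D_2\le\frac{\sqrt{2(1+\ell^2)}}{1-\ell}\,\|E\|_F,
\]
which is Kahan's bound (1.3) when $\ell=0$.

\sect{6. Conclusions}

For every $1<p<\infty$, we have characterized the closed sets $K$ on which the spectrum of a normal matrix satisfies a dimension-free bound under arbitrary perturbations in the Schatten $p$-norm. For $K$ with empty interior, we have also found the exact power of $n$ in the best Frobenius bound. The theorems of Kahan and Sun correspond to the two ends of this scale, and acute corners realize every power in between. We have not optimized the constants, treated $p=1$ or $p=\infty$, or identified the factor $n^{o(1)}$. In particular, when $K$ has empty interior and $\alpha(K)=2$, we show only that $c_n(K)$ is unbounded and grows more slowly than every positive power of $n$.

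\sect{References}

{\small

[1] A.J. Hoffman, H.W. Wielandt, The variation of the spectrum of a normal matrix, Duke Math. J. 20 (1953) 37--39.

[2] J.-G. Sun, On the variation of the spectrum of a normal matrix, Linear Algebra Appl. 246 (1996) 215--223.

[3] W. Li, W. Sun, The perturbation bounds for eigenvalues of normal matrices, Numer. Linear Algebra Appl. 12 (2005) 89--94.

[4] X. Xu, C.-S. Zhang, New perturbation bounds for the spectrum of a normal matrix, arXiv:1612.05759.

[5] W.M. Kahan, Spectra of nearly Hermitian matrices, Proc. Amer. Math. Soc. 48 (1975) 11--17.

[6] M.I. Gil', Sums of real parts of eigenvalues of perturbed matrices, J. Math. Inequal. 4 (2010) 517--522.

[7] M. Hansmann, Variation of discrete spectra for non-selfadjoint perturbations of selfadjoint operators, arXiv:1202.1118.

[8] M. Hansmann, An eigenvalue estimate and its application to non-selfadjoint Jacobi and Schr\"odinger operators, Lett. Math. Phys. 98 (2011) 79--95.

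[9] L. Golinskii, S. Kupin, A Blaschke-type condition for analytic functions on finitely connected domains. Applications to complex perturbations of a finite-band selfadjoint operator, J. Math. Anal. Appl. 389 (2012) 705--712.

[10] S. Favorov, L. Golinskii, Blaschke-type conditions in unbounded domains, generalized convexity and applications in perturbation theory, arXiv:1204.4283.

[11] A. Ancona, On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$, J. London Math. Soc. 34 (1986) 274--290.

[12] D.L. Burkholder, Exit times of Brownian motion, harmonic majorization, and Hardy spaces, Adv. Math. 26 (1977) 182--205.

[13] M. Cwikel, Weak type estimates for singular values and the number of bound states of Schr\"odinger operators, Ann. of Math. 106 (1977) 93--100.

[14] H. Alexander, B.A. Taylor, J.L. Ullman, Areas of projections of analytic sets, Invent. Math. 16 (1972) 335--341.

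[15] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

[16] P. M\"orters, Y. Peres, Brownian Motion, Cambridge University Press, Cambridge, 2010.

[17] R.A. Horn, C.R. Johnson, Topics in Matrix Analysis, Cambridge University Press, Cambridge, 1991.

[18] T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.

[19] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.

[20] E.A. Poletsky, Plurisubharmonic functions as solutions of variational problems, Proc. Sympos. Pure Math. 52, Part 1 (1991) 163--171.

[21] I.C. Gohberg, M.G. Krein, Systems of integral equations on a half line with kernels depending on the difference of arguments, Amer. Math. Soc. Transl. (2) 14 (1960) 217--287.

}

\end{document}
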